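# Internal and External Habits and Long-Run Growth under Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deterministic growth model of Carroll, Overland and Weil, the long-run growth rate is the same whether habits are internal or external. We show that this equivalence fails in the stochastic version of the model introduced by Aleandri, Bondi and Gozzi. We take risk aversion $\sigma>1$ and habit weight $\gamma\in(0,1)$, and impose conditions for finite utility and balanced growth. For every nonzero level of noise below an explicit bound, the economy with external habits grows strictly more slowly than the planner's economy, and the Pigouvian consumption tax is strictly procyclical. We compute the growth gap to first order in the variances. Some bound on the noise is necessary: we construct economies in which the ranking is reversed.

**Keywords:** Habit formation; Consumption externalities; Endogenous growth; Stochastic control; Ergodic diffusions; Pigouvian taxation.

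**Mathematics Subject Classification (2020):** 91B62; 93E20; 49L20; 60J60; 34B40.

## 1 Introduction

Carroll et al. (1997, 2000) study an AK economy in which utility depends on consumption relative to a habit stock. The habit is *internal* when the agent accounts for her effect on it, as a planner would. It is *external* when each household takes it as given. A central conclusion of Carroll et al. (1997) is that the two economies have the same balanced growth path.

Later deterministic work has reinforced this conclusion. In Alonso-Carrera et al. (2005), external multiplicative habits cause inefficiency during the transition. Turnovsky and Monteiro (2007) find that a consumption externality alone distorts the long run only if labour supply is elastic. For subtractive habits, Augeraud-Véron et al. (2014) prove that the two paths coincide at all times. Growth distortions are known to arise from other features, such as finite lives (Wendner, 2008) or strategic use of a common resource (Watanabe, 2024). Ljungqvist and Uhlig (2000) show that external habits call for a procyclical tax in a stochastic economy without capital.

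Bambi and Gozzi (2020) prove optimality of the deterministic internal solution. Aleandri et al. (2025) add noise to capital and habit, and establish regularity of the value function and existence of a unique optimal feedback. They also ask which deterministic conclusions survive. This paper answers that question for the equivalence of internal and external habits.

Throughout, $\sigma>1$, $\gamma\in(0,1)$, and the parameters allow finite utility and balanced growth (Assumption 2.2). Our results are the following.

(i) The external economy has a unique equilibrium, and both economies have almost sure growth rates, $g_I$ and $g_E$ (Theorem 4.4 and Proposition 5.1).

(ii) The main result is that $g_I>g_E$ for every nonzero noise satisfying Assumption 5.2. Under the same assumption, the corrective tax increases strictly with the capital–habit ratio (Theorem 5.3). When $\gamma(\sigma-1)\le1$, the assumption bounds only the volatility of capital.

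(iii) For small noise, $g_I-g_E$ is, to first order, an explicit positive combination of the two variances (Theorem 6.1).

(iv) Without Assumption 5.2, one can have $g_I<g_E$ (Theorem 6.2).

Neither policy is explicit, and the two growth rates are averages under different invariant laws. We compare them through the Poisson equation of the external economy, a standard tool of average-cost control. The new step is to correct its solution by a multiple of the difference between the two prices of risk. The difference between the policies then cancels, and the remaining term has a sign.

Section 2 presents the two economies. Section 3 derives and solves their differential equations, and Section 4 verifies the solutions. Section 5 proves the main theorem. Section 6 treats small noise and the reversal. Two technical proofs are in Appendix A.

## 2 The Model

Let $W_1,W_2$ be independent Brownian motions with augmented filtration $(\mathcal F_t)$. As in Aleandri et al. (2025), capital and habit follow
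$$dk_t=(Bk_t-c_t)dt+\beta_1k_t\,dW_{1,t},\qquad dh_t=\rho(c_t-h_t)dt+\beta_2h_t\,dW_{2,t},\tag{1}$$
with $k_0,h_0,B,\rho>0$. The volatilities $\beta_1,\beta_2\ge0$ are not both zero. Let $K,H$ be the solutions for $c=0$ starting from $1$. Then
$$k_t=K_t\Big(k_0-\int_0^t\frac{c_s}{K_s}ds\Big),\qquad h_t=h^c_t=H_t\Big(h_0+\rho\int_0^t\frac{c_s}{H_s}ds\Big).\tag{2}$$
A control $c$ is admissible, written $c\in\mathcal A(k_0)$, if it is positive, progressively measurable and locally integrable, and keeps $k$ positive. For $\theta>0$, $\sigma>1$ and $\gamma\in(0,1)$, set
$$J(c;h)=\frac1{1-\sigma}\,\mathbb E\int_0^\infty e^{-\theta t}\Big(\frac{c_t}{h_t^\gamma}\Big)^{1-\sigma}dt.$$

**Definition 2.1.** Let $c^*\in\mathcal A(k_0)$ satisfy $J(c^*;h^{c^*})>-\infty$. It is an *internal optimum* if it maximizes $c\mapsto J(c;h^c)$ over $\mathcal A(k_0)$. It is an *external equilibrium* if it maximizes $c\mapsto J(c;h^{c^*})$ over $\mathcal A(k_0)$.

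We use the constants
$$p=\gamma(\sigma-1),\qquad q=(1-\gamma)(\sigma-1),\qquad r=1+q=\sigma-p,$$
$$\nu=\tfrac12(\beta_1^2+\beta_2^2),\qquad \alpha=q\beta_1^2/\nu,\qquad b=B+\rho+\tfrac12(\beta_2^2-\beta_1^2),$$
and the concave polynomials
$$Q(y)=\theta+q\big(B-\tfrac12\beta_1^2\big)-\tfrac12\beta_1^2(q+y)^2-\tfrac12\beta_2^2y^2=Q(0)-\nu y(\alpha+y),\qquad P(y)=Q(y)+by.$$
Lognormal moments give
$$\mathbb E\big[e^{-\theta t}K_t^{-q-y}H_t^{y}\big]=e^{-P(y)t}.\tag{3}$$
Put $X_t=\log(h_t/(\rho k_t))$, $a_t=c_t/k_t$ and $m(x)=1+e^{-x}$. Then
$$dX_t=\big(a_tm(X_t)-b\big)dt+\beta_2\,dW_{2,t}-\beta_1\,dW_{1,t}.\tag{4}$$

The next condition holds throughout the paper.

**Assumption 2.2.** $P(0)>0$, and $a_\infty:=P(p)/\sigma$ satisfies $0<a_\infty<b$.

The letters $C,\delta$ denote positive constants that may change from line to line. For a control with $J(c;h^c)>-\infty$, define the flow cost and the continuous version of the remaining cost by
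$$j_t=\rho^{-p}e^{-\theta t}h_t^pc_t^{1-\sigma}=e^{-\theta t}k_t^{-q}e^{pX_t}a_t^{1-\sigma},\qquad \mathcal C_t=\mathbb E\Big[\int_t^\infty j_s\,ds\,\Big|\,\mathcal F_t\Big].$$
The process $\mathcal C$ is of class (D), and $\mathbb E\,\mathcal C_t\to0$. The following lemma is proved in Appendix A.

**Lemma 2.3.** *Every such control satisfies $\mathcal C_t\ge\delta e^{-\theta t}k_t^{-q}(1+e^{pX_t})$. An external equilibrium also satisfies $\mathcal C_t\le Ce^{-\theta t}k_t^{-q}(1+e^{pX_t})$, and $j_t=a_t\mathcal C_t$ almost everywhere.*

**Remark 2.4.** The lower bound does not use Assumption 2.2. Together with (2) and (3), it shows that $P(0)>0$ and $P(p)>0$ are necessary for finite utility. The inequality $a_\infty<b$ will make $X$ ergodic. Without noise, Assumption 2.2 reduces to $\theta<B+r\rho$, and both economies grow at the rate $(B-\theta)/r$.

Aleandri et al. (2025) also impose $c\le Rk$. Our solutions have bounded $c/k$, so this constraint is slack for large $R$.

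## 3 The HJB and Euler Equations

For $\psi\in C^2(\mathbb R)$, let $\Lambda^\psi_t=e^{-\theta t}k_t^{-q}e^{\psi(X_t)}$. By Itô's formula,
$$\frac{d\Lambda^\psi}{\Lambda^\psi}=\big[\nu\psi''-P(\psi')+a_t(q+m\psi')\big]dt-\beta_1(q+\psi')\,dW_1+\beta_2\psi'\,dW_2.\tag{5}$$
Write $P(\partial)v=P(0)v+P'(0)v'-\nu v''$, so that $P(\partial)e^\psi=(P(\psi')-\nu\psi'')e^\psi$.

For an internal value function of the form $-\rho^pk^{-q}v(x)$, the HJB equation is
$$P(\partial)v=\min_{a>0}\Big\{a(qv+mv')+\frac{e^{px}a^{1-\sigma}}{\sigma-1}\Big\}=\frac{\sigma}{\sigma-1}e^{px/\sigma}(qv+mv')^{1-1/\sigma}.\tag{6}$$

In the external economy, we look for a discounted marginal utility of the form $\rho^p\Lambda^\ell/k$. This means that $a=e^{(px-\ell)/\sigma}$. The Euler condition requires $\Lambda^\ell$ to have drift $-a\Lambda^\ell$.

With $\psi=\log v$ and $\psi=\ell$ respectively, both problems take the form
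$$\nu\psi''=P(\psi')-F,\qquad F=e^{(px-\psi)/\sigma}G(m\psi'),\qquad a=e^{(px-\psi)/\sigma}G'(m\psi'),\tag{7}$$
where $G$ is $G_I(s)=\frac{\sigma}{\sigma-1}(q+s)^{1-1/\sigma}$ or $G_E(s)=r+s$.

**Proposition 3.1.** *For each choice of $G$, equation (7) has a real-analytic solution such that $\psi-\log(1+e^{px})$ is bounded. Moreover,*
$$0<\psi'<p,\qquad\psi''\ge0,\qquad\psi'(-\infty)=0,\qquad\psi'(+\infty)=p.$$
*The function $a$ is bounded, $a(+\infty)=a_\infty$, and $am\to\infty$ as $x\to-\infty$.*

*Proof.* *Step I: existence.* We use Nagumo's theorem on lower and upper solutions (De Coster and Habets, 2006, Chapters I–II). On a compact interval, let $\underline\psi\le\overline\psi$ satisfy $\underline\psi''\ge\Phi(x,\underline\psi,\underline\psi')$ and $\overline\psi''\le\Phi(x,\overline\psi,\overline\psi')$. Suppose that $\Phi$ is continuous and that $|\Phi(x,\psi,y)|\le C(1+y^2)$ between these barriers. Then $\psi''=\Phi(x,\psi,\psi')$ has a solution between them. The derivative of any such solution is bounded in terms of $C$, the interval and the barriers.

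Replace $G(m\psi')$ by $G(m(\psi')^+)$. Choose $\psi_0\in C^2$ with $0<\psi_0'\le p$ and $\nu|\psi_0''|\le\frac12\min_{[0,p]}P$, and with $\psi_0'=p$ near $+\infty$. Near $-\infty$, take $\psi_0'=e^{(1-\gamma)x}$ for $G_I$ and $\psi_0'=e^{rx/\sigma}$ for $G_E$.

With these exponents, $F$ evaluated at $\psi_0$ lies between two positive constants. So does $P(\psi_0')-\nu\psi_0''$. Adding a constant $C$ to $\psi_0$ multiplies $F$ by $e^{-C/\sigma}$, so $\psi_0-C$ and $\psi_0+C$ are barriers for large $C$. Solving on $[-n,n]$ and applying the Arzelà–Ascoli theorem gives a solution on $\mathbb R$ with $\psi-\psi_0$ bounded.

*Step II: bounds.* Let $y=\psi'$. Since $\psi-\psi_0$ is bounded,
$$\liminf_{x\to-\infty}y\le0\le\limsup_{x\to-\infty}y,\qquad \liminf_{x\to+\infty}y\le p\le\limsup_{x\to+\infty}y.\tag{8}$$
At a critical point of $y$ with $y\le0$, the equation can be differentiated and gives $\nu y''=-(p-y)F/\sigma<0$. Thus $y$ has no nonpositive local minimum, and (8) implies $y>0$. The truncation is therefore inactive, and $\psi$ is analytic.

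At every critical point of $y$,
$$\nu y''=F\,\Xi(x,y),\qquad\Xi(x,y)=(m-1)y\,\frac{G'(my)}{G(my)}-\frac{p-y}{\sigma}.$$
Hence $y$ has no local maximum with value at least $p$, and (8) implies $y<p$.

*Step III: monotonicity.* For both choices of $G$, the function $\Xi$ is strictly decreasing in $x$ and increasing in $y$. Let $(x_1,x_2)$ be a maximal interval on which $y'<0$. It is bounded, by (8) and Step II. Then $y''(x_1)\le0\le y''(x_2)$, whereas $\Xi(x_1,y(x_1))>\Xi(x_2,y(x_2))$. This is a contradiction. So $y'\ge0$, and the limits of $y$ follow from (8).

*Step IV: the policy.* The function $px-\psi$ is increasing and bounded above. Thus $a$ is bounded, and $a$ and $F$ converge at $+\infty$, with $F/a\to G(p)/G'(p)=\sigma$. Then $\nu y'$ converges to $P(p)-\sigma a(+\infty)$, and this limit must vanish because $y$ is bounded. Finally, for $x\le0$ we have $am\ge\delta e^{px/\sigma}m^{1-1/\sigma}\ge\delta e^{-qx/\sigma}$. ∎

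We denote the two solutions by $\phi=\log v$ and $\ell$, and their policies by $a_I$ and $a_E$. We also put $u=\phi'$.

## 4 Verification Theorems

Let $a$ be smooth, positive and bounded. The drift $\mu=am-b$ is bounded below on $\mathbb R$ and bounded above on $[0,\infty)$. Hence (4) with $a_t=a(X_t)$ has a unique global strong solution. Setting $k_t=k_0K_t\exp(-\int_0^ta(X_s)ds)$ and $c_t=a(X_t)k_t$ gives an admissible control. Let $c^I$ and $c^E$ be the controls obtained from $a_I$ and $a_E$.

Aleandri et al. (2025) prove existence and uniqueness of the optimum under their consumption cap. We need to identify the optimum with the solution of Section 3.

**Theorem 4.1.** *The internal value function is $-\rho^pk^{-q}v(x)$, and $c^I$ is the unique internal optimum.*

*Proof.* By (5) and (6), the process $\Lambda^\phi_t+\frac1{\sigma-1}\int_0^tj_s\,ds$ is the sum of a local martingale and a nondecreasing process $A$ with $A_0=0$. The process $A$ vanishes exactly when $a_t=a_I(X_t)$ almost everywhere. In particular, $c^I$ has finite cost by Fatou's lemma.

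For any control with finite cost, Lemma 2.3 gives $\Lambda^\phi\le C\mathcal C$. Removing the localization and letting $t\to\infty$ yields $\mathcal C_0/(\sigma-1)=\Lambda_0^\phi+\mathbb EA_\infty$. This proves both claims. ∎

**Definition 4.2.** An *Euler pair* consists of smooth, positive, bounded functions $(a,y)$ such that $a(+\infty)=a_\infty$, $am\to\infty$ at $-\infty$, and
$$\nu y'+\mu y+ra=Q(y),\qquad\mu=am-b.\tag{9}$$

By Proposition 3.1, $(a_E,y_E)$ with $y_E=\ell'$ is an Euler pair, and
$$\sigma a_E'/a_E=p-y_E>0.\tag{10}$$
For the internal economy, define
$$L=qv+v',\qquad y_I=\frac{L'}L,\qquad\eta=\frac{v''}{v'},\qquad\tau=\frac{e^{-x}u}{q+u}.$$
If $V$ denotes the value function, then $\tau=-\rho V_h/V_k$. This is the marginal habit cost of consumption, measured in units of capital. The first-order condition in (6) reads
$$a_I^{-\sigma}e^{px}=qv+mv'=(1+\tau)L,\qquad\text{so that}\qquad\sigma\frac{a_I'}{a_I}=p-y_I-\frac{\tau'}{1+\tau}.\tag{11}$$

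**Lemma 4.3.** *We have $0<y_I,\eta\le\bar p:=\max\{1,p\}$, and $(a_I,y_I)$ is an Euler pair. Moreover,*
$$\nu\eta'=P(\eta)-a_I\big(r+m(\eta-1)\big)-\gamma a_I(q+mu)/u.\tag{12}$$

*Proof.* By (2), for a fixed control, $h_t^p$ is concave in $h_0^{\bar p}$. The set $\mathcal A(k_0)$ does not depend on $h_0$. By Theorem 4.1, $v$ is therefore an infimum of concave functions of $e^{\bar px}$, which gives $\eta\le\bar p$. Also $\eta=u+u'/u>0$, and $y_I$ is a weighted average of $u$ and $\eta$.

Differentiating (6) and using (11) gives
$$P(\partial)v'=a_I\big(rv'+m(v''-v')\big)+\gamma a_I(qv+mv'),$$
which is (12). Adding $q$ times (6) gives $P(\partial)L=a_I(rL+mL')$, which is (9). ∎

**Theorem 4.4.** *The control $c^E$ is the unique external equilibrium. Furthermore, $c^I$ is an equilibrium of the external economy in which consumption is taxed at the rate $\tau(X_t)$ and the revenue is returned as a lump sum.*

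*Proof.* Let $(c^*,\psi,\tau_t)$ be either $(c^E,\ell,0)$ or $(c^I,\log L,\tau(X_t))$. Evaluate $X$, $k^*$, $h^*$ and $\Lambda=\Lambda^\psi$ along $c^*$, and put $\lambda=\Lambda/k^*$.

By (5) and (9), $\Lambda$ has drift $-a\Lambda$, so $\lambda K$ is a local martingale. We have $j=(1+\tau_t)\lambda c^*$. The cost is finite, by Fatou's lemma in the first case and by Theorem 4.1 in the second. Lemma 2.3 then gives $\Lambda\le C\mathcal C$, and hence $\Lambda_0=\mathbb E\int_0^\infty\lambda c^*dt$.

A household that chooses $c$ must keep positive the capital determined by
$$dk=\big(Bk-(1+\tau_t)c+\tau_tc^*\big)dt+\beta_1k\,dW_1.$$
The process $\lambda k+\int_0^\cdot\lambda\big((1+\tau_t)c-\tau_tc^*\big)dt$ is a local martingale. It is bounded below by the integrable variable $-\int_0^\infty j\,dt$, so it is a supermartingale. Consequently
$$\mathbb E\int_0^\infty\lambda(1+\tau_t)(c-c^*)\,dt\le0.$$
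Since $\rho^p\lambda(1+\tau_t)$ is the discounted marginal utility at $c^*$, concavity in $c$ gives $J(c;h^*)\le J(c^*;h^*)$. Uniqueness is proved in Appendix A. ∎

The state-price density $\lambda$ has volatility $(-\beta_1(r+y),\beta_2y)$. Thus $y$ measures the price of risk.

## 5 Comparing the Growth Rates

For an Euler pair, let $\pi$ be the probability density proportional to $\exp(\nu^{-1}\int_0^x\mu)$, and let $\bar a=\int a\pi$. The density decays exponentially at $+\infty$, and faster than any exponential at $-\infty$. Since $\nu\pi'=\mu\pi$,
$$\int(\nu\Psi'+\mu\Psi)\,\pi=0\qquad\text{whenever }\Psi\pi\to0\text{ at }\pm\infty.\tag{13}$$

**Proposition 5.1.** *Under the feedback of an Euler pair, $t^{-1}\log k_t$ and $t^{-1}\log h_t$ converge almost surely to*
$$g=B-\frac{\beta_1^2}2-\bar a=\frac1r\Big(B-\theta-\frac{\beta_1^2}2+\frac12\int\big[\beta_1^2(q+y)^2+\beta_2^2y^2\big]\pi\Big).\tag{14}$$
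*In the internal and external economies, $t^{-1}\log c_t$ has the same limit.*

*Proof.* The diffusion $X$ is positive recurrent with invariant density $\pi$. The ergodic theorem gives the first formula for capital. It also gives $X_t/t\to\int\mu\pi=0$, which proves the claim for the habit. The second formula follows from (9) and (13), which yield $r\bar a=\int Q(y)\pi$. For consumption, use that $|\log a(x)|\le C(1+|x|)$ in both economies, by (7). ∎

**Assumption 5.2.** If $p\le1$, then $\beta_1^2\le B+\rho$. If $p>1$, then
$$r\beta_1^2+(p-1)\Big(1+\frac\sigma r\Big)(\beta_1^2+\beta_2^2)\le B+\rho.$$

**Theorem 5.3.** *Under Assumptions 2.2 and 5.2:*

(a) *the tax $\tau$ is strictly increasing in $k/h$;*

(b) *$y_I(x)>y_E(x)$ for every $x$;*

(c) *$g_I>g_E$. In particular, $k^E_t/k^I_t$ and $c^E_t/c^I_t$ tend to zero exponentially, almost surely, from any initial states.*

The proof occupies the next two subsections.

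### 5.1 The Tax Is Procyclical

*Proof of Theorem 5.3(a).* Write $y=y_I$ and $a=a_I$. Since $\tau=e^{-x}v'/L$ and $y(q+u)=u(q+\eta)$,
$$\zeta:=-\tau'/\tau=1+y-\eta=r-qy/u.\tag{15}$$
The function $\tau$ is analytic and positive, and it vanishes at $+\infty$. It therefore suffices to prove $\zeta\ge0$. For $p\le1$, this follows from $\eta\le1$.

Let $p>1$, and put $d=P'(0)-\nu=B+\rho-r\beta_1^2$. At a zero of $\zeta$ we have $y=ru/q$ and $y=\eta-1\le p-1$. At such a point, (9) and (12) give
$$\nu\zeta'=P(y)-P(y+1)+\gamma a\frac{q+mu}u=-d+2\nu y+\gamma a\frac{q+mu}u.$$
Equation (6) can be written as
$$\frac\sigma{\sigma-1}\,a(q+mu)=P(0)+u\big(P'(0)-\nu\eta\big).\tag{16}$$
Substituting, we find that at every zero of $\zeta$,
$$\sigma\nu y\,\zeta'=\Theta(y):=\frac{pr}qP(0)-rdy+\nu(\sigma+r)y^2.$$
Assumption 5.2 says that $2\nu(\sigma+r)(p-1)\le rd$. Hence $\Theta$ is strictly decreasing on $[0,p-1]$.

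Suppose that $\zeta<0$ on a maximal interval $(x_1,x_2)$, so that $\tau$ increases there. Then $x_2<\infty$, because $\tau(+\infty)=0$. If $x_1=-\infty$, then $q+mu=(1+\tau)(q+u)$ is bounded near $-\infty$. Equation (7) then gives $\nu u'\to P(0)>0$ at $-\infty$, which is impossible because $u$ is bounded.

So both endpoints are finite, and $\zeta'(x_1)\le0\le\zeta'(x_2)$. Since $u/(q+u)=e^x\tau$ increases strictly on the interval, $y(x_1)<y(x_2)\le p-1$. But $\Theta(y(x_1))\le0\le\Theta(y(x_2))$, which contradicts the monotonicity of $\Theta$. ∎

### 5.2 A Procyclical Tax Raises Growth

Let $f=1/m$, so that $f'=f(1-f)$. For every Euler pair,
$$\nu f'+\mu f=a-S,\qquad S:=(b-\nu)f+\nu f^2.\tag{17}$$
Since $b-\nu=B+\rho-\beta_1^2$, the function $S$ is increasing when $\beta_1^2\le B+\rho$.

In the external economy, define
$$z(x)=\frac r{\nu\pi_E(x)}\int_{-\infty}^x(\bar a_E-a_E)\pi_E,\qquad\kappa=\frac{r+mz}{r+my_E}.$$
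The function $z$ is the derivative of a solution of the Poisson equation, that is,
$$\nu z'+\mu_Ez=r(\bar a_E-a_E).\tag{18}$$

**Lemma 5.4.** *If $\beta_1^2\le B+\rho$, then $0<z\le y_E$, $\;0<\kappa\le1$, and $\kappa'\le(\alpha+y_E)\kappa$.*

*Proof.* We drop the subscript $E$. Since $a$ is strictly increasing, $z>0$. The function $Q(y)$ is nonincreasing with mean $r\bar a$. Hence (9) and (18) give
$$\nu\pi(y-z)=\int_{-\infty}^x\big(Q(y)-r\bar a\big)\pi\ge0.$$
This proves the first two claims.

Put $U=y+rf\in(0,\sigma)$, so that $\kappa U=z+rf$. By (9), (17) and (18),
$$\nu U'+\mu U=Q(y)-rS,\qquad\nu(\kappa U)'+\mu\kappa U=r\bar a-rS.$$
Define
$$T=Q(y)+\nu(\alpha+y)U=Q(0)+r\nu(\alpha+y)f.$$
This function is increasing, and $T>Q(0)>r\bar a$. The preceding equations give
$$\mathcal G:=\nu U\big(\kappa'-(\alpha+y)\kappa\big)=r\bar a-T+(1-\kappa)(T-rS).$$
Wherever $\mathcal G>0$, we have $\kappa'>0$ and $T-rS>0$. At such points,
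$$\mathcal G'=-\kappa T'-r(1-\kappa)S'-\kappa'(T-rS)<0.$$
If $\mathcal G(x_0)>0$, it follows that $\mathcal G\ge\mathcal G(x_0)$ on $(-\infty,x_0]$. Then $\kappa'\ge\mathcal G(x_0)/(\nu\sigma)$ on that half-line, which contradicts the boundedness of $\kappa$. ∎

The next result does not use optimality. By the computation in (11), its hypothesis corresponds to a nonconstant tax that is nondecreasing in $k/h$.

**Proposition 5.5.** *Let $\beta_1^2\le B+\rho$. Let $(a,y)$ be an Euler pair with $\sigma a'/a\ge p-y$, the inequality being strict somewhere. Then $y>y_E$, and*
$$g-g_E\ge\frac\nu r\int\kappa\,y\,(y-y_E)\,\pi>0.$$

*Proof.* Put
$$w=y-y_E,\qquad \xi=\log(a/a_E),\qquad \omega=\alpha+y+y_E,\qquad D=a_E(r+my_E).$$
By (9) and (10),
$$\sigma\xi'\ge-w,\qquad\nu w'+(\mu+\nu\omega)w=-(a-a_E)(r+my_E)=(1-e^\xi)D.\tag{19}$$

*Step I: the sign of $w$.* Suppose that $w<0$ on a maximal interval $(x_1,x_2)$. There $\xi$ increases strictly. If $x_2$ is finite, then $w(x_2)=0\le w'(x_2)$, so $\xi(x_2)\le0$. If $x_2=+\infty$, then $\xi(+\infty)=0$. In both cases $\xi<0$ on the interval.

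By (19), the function $w\pi\exp(\int_0^x\omega)$ then increases on the interval. It tends to zero at $x_1$, also when $x_1=-\infty$. This contradicts $w<0$, so $w\ge0$.

Next, (19) implies
$$\Big(\frac{\nu w'+(\mu+\nu\omega)w}{D}\Big)'\le\frac{e^\xi}\sigma\,w.$$
By the strong maximum principle, either $w>0$ or $w\equiv0$. The second case forces $a=a_E$ and $\sigma a'/a\equiv p-y$, which is excluded.

*Step II: the growth rates.* Since $\mu-\mu_E=(a-a_E)m$, equation (18) becomes
$$\nu z'+\mu z=r(\bar a_E-a)+(a-a_E)(r+mz).$$
Take $\Psi=z+\kappa w$, which is bounded. By (19) and the definition of $\kappa$, the terms containing $a-a_E$ cancel:
$$\nu\Psi'+\mu\Psi=r(\bar a_E-a)-\nu w(\omega\kappa-\kappa').$$
Now (13), (14) and Lemma 5.4 give
$$r(g-g_E)=r(\bar a_E-\bar a)=\nu\int w(\omega\kappa-\kappa')\pi\ge\nu\int\kappa yw\,\pi>0.\qquad∎$$

*Proof of Theorem 5.3(b), (c).* Assumption 5.2 implies $\beta_1^2\le B+\rho$. By part (a) and (11), Proposition 5.5 applies to $(a_I,y_I)$. The pathwise statement follows from Proposition 5.1. ∎

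**Corollary 5.6.** *There are parameters, with arbitrarily small noise, for which $k^I_t\to\infty$ and $k^E_t\to0$ almost surely.*

*Proof.* Take $B>\theta$ and small noise. Then both assumptions hold, and $0<g_E<g_I<B$. For $\delta\in(g_E,g_I)$, replace $(B,\rho,\theta)$ by $(B-\delta,\rho+\delta,\theta+q\delta)$. This leaves $b$ and $Q$ unchanged, and hence also both Euler pairs. By (14), both growth rates fall by $\delta$. ∎

## 6 Size and Sign of the Gap

### 6.1 Small Noise

Fix $B,\rho,\theta,\sigma,\gamma$ with $\theta<B+r\rho$. Put
$$a_*=\frac{\theta+qB}r,\qquad m_*=\frac{B+\rho}{a_*}>1,\qquad y_E^*=\frac p{m_*},$$
$$\Xi_E(y)=\frac{(m_*-1)y}{r+m_*y}-\frac{p-y}\sigma,\qquad\Xi_I(y)=\Xi_E(y)-\frac{(m_*-1)(ry_E^*-qy)}{\sigma(\sigma-1)}.$$
Both functions have derivative at least $1/\sigma$ on $[0,\infty)$, and $\Xi_I(y_E^*)<0=\Xi_E(y_E^*)$. So $\Xi_I$ has a unique positive zero $y_I^*$. It solves a quadratic equation and satisfies $y_I^*>y_E^*$.

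**Theorem 6.1.** *As $(\beta_1,\beta_2)\to0$, for $\bullet\in\{I,E\}$,*
$$g_\bullet=\frac{B-\theta}r+\frac{(q+y_\bullet^*)^2-1}{2r}\,\beta_1^2+\frac{(y_\bullet^*)^2}{2r}\,\beta_2^2+o(\beta_1^2+\beta_2^2).$$

*Proof.* By (14), it suffices to show that $\int(y-y^*)^2\pi\to0$. The constants below do not depend on the noise.

Write $\sigma a'/a=p-y+\chi$. In the external economy $\chi=0$. In the internal economy, (11) and (15) give
$$\chi=\frac{\tau\zeta}{1+\tau}=\frac{(m-1)(ru-qy)}{q+mu},\qquad|\chi|\le1+\bar p.$$
Thus $|a'|\le Ca$ and $|\mu'|\le Cam$. Applying (13) with $\Psi=1$ and $\Psi=\mu$ yields $\int am\,\pi=b$ and $\int\mu^2\pi\le C\nu$.

Differentiating (9) gives $\nu y''+\mu y'=Q'(y)y'+\mathcal H$, where
$$\mathcal H=a(r+my)\Big[\frac{(m-1)y}{r+my}-\frac{p-y+\chi}\sigma\Big],\qquad|\mathcal H|\le Cam.$$
Apply (13) with $\Psi=(y-y^*)y'$. Since $|Q'(y)|\le C\nu$, Young's inequality gives
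$$\frac\nu2\int(y')^2\pi+\int(y-y^*)\mathcal H\,\pi\le C\nu.\tag{20}$$
In particular, $\int(\nu y')^2\pi\le C\nu$.

Equation (9) now shows that $a\to a_*$ in $\pi$-probability, and hence $m\to m_*$. In the internal economy, (16) then gives $u\to p/m_*$. Therefore
$$\mathcal H-a_*(r+m_*y)\Xi_\bullet(y)\to0$$
in $\pi$-probability. This difference is bounded in $L^2(\pi)$, so its $L^1(\pi)$ norm tends to zero. Since $(y-y^*)\Xi_\bullet(y)\ge(y-y^*)^2/\sigma$, the claim follows from (20). ∎

For example, take $\sigma=9$, $\gamma=3/4$, $\rho=0.2$, $\theta=0.05$ and $B=0.11$. Then $y_E^*\approx1.742$ and $y_I^*\approx1.967$, and to first order $g_I-g_E\approx0.29\beta_1^2+0.14\beta_2^2$. Assumption 5.2 reads $23\beta_1^2+20\beta_2^2\le0.31$.

### 6.2 The Ranking Can Be Reversed

**Theorem 6.2.** *There are parameters satisfying Assumption 2.2, with $\beta_1,\beta_2>0$, $\rho\in(0,1)$ and $\beta_1^2\le B+\rho$, for which $g_I<g_E$.*

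*Proof.* Take $q=1$ and $p$ large, so that $r=2$, $\sigma=p+2$ and $\gamma=p/(p+1)$. Put $\varsigma=1-1/\sigma$ and $M=(8/5)^p$. For small $\varepsilon>0$, let
$$B=\beta_1^2=\varepsilon,\qquad\nu=1/p,\qquad\theta=M\varepsilon,$$
and choose $\rho$ so that $a_\infty=\varepsilon^\varsigma$. Then $P(0)=M\varepsilon$ and $b=\rho+\nu=1+O(\varepsilon^\varsigma)$. All the stated restrictions hold for small $\varepsilon$. Limits below are taken as $\varepsilon\to0$ with $p$ fixed.

*Step I: an upper bound for $v$.* Define
$$\varphi=\frac{e^{\varsigma x}}{e^{\varsigma x}+\varepsilon^\varsigma},\qquad A=\frac{(3/2)^\sigma}\varepsilon(1-\varphi)^{-p/\varsigma},\qquad\bar v=\varepsilon^{-2}+A.$$
Since $A'=p\varphi A$ and $\varphi'=\varsigma\varphi(1-\varphi)$,
$$P(\partial)A=A\big[(1-\varphi)P(0)+\varphi P(p)+(p-\varsigma)\varphi(1-\varphi)\big].$$
Hence
$$P(\partial)\bar v\ge M/\varepsilon+\mathcal R,\qquad \mathcal R:=A\varphi\big[\sigma a_\infty+(p-1)(1-\varphi)\big].$$

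We also have
$$\bar v+m\bar v'\le\varepsilon^{-2}+\sigma A+pA\varphi e^{-x},\qquad e^{px/\sigma}A^{-1/\sigma}=\tfrac23a_\infty\varphi^\gamma,\qquad a_\infty e^{-\varsigma x}=\frac{1-\varphi}{\varphi}.$$
By subadditivity of $s\mapsto s^\varsigma$, the right-hand side of (6) at $\bar v$ is at most $\mathrm I+\mathrm{II}$, where
$$\mathrm I=\frac1{\varsigma\varepsilon}\Big(\frac\varphi{1-\varphi}\Big)^\gamma,\qquad\mathrm{II}=\frac2{3\varsigma}A\varphi^{1-2/p}\big[\sigma a_\infty+p(1-\varphi)\big].$$
For large $p$, uniformly in $\varepsilon\le1$, these terms satisfy the following bounds.

- Since $\mathcal R\ge\frac{p-1}\varepsilon\frac\varphi{1-\varphi}$, we have $\mathrm I\le M/(2\varepsilon)+\mathcal R/4$.
- If $\varphi\ge1/p$, then $\mathrm{II}\le3\mathcal R/4$, because $p^{2/p}\to1$.
- If $\varphi<1/p$, then $A\le3(3/2)^\sigma/\varepsilon$, and so $\mathrm{II}\le M/(2\varepsilon)$.

Thus $P(\partial)\bar v$ dominates the minimum in (6). The minimizing feedback is smooth and bounded. Along it, $\Lambda^{\log\bar v}+\frac1{\sigma-1}\int_0^\cdot j\,dt$ is a nonnegative local supermartingale. Theorem 4.1 therefore gives $v\le\bar v$. In particular, $v\le(1+o(1))\varepsilon^{-2}$ on the set $O=\{x:e^x\le\varepsilon^{1-1/(2p)}\}$.

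*Step II: a lower bound for $\bar a_I$.* In this step $a=a_I$ and $\pi=\pi_I$. By (13) and (17), $\rho\int f\pi\le\bar a\le P(0)$. Hence $\pi(O)\to1$.

Equation (6) implies
$$\nu u'+\mu u\le P(0)-\frac{(ae^{-\gamma x})^{1-\sigma}}{(\sigma-1)v}.$$
By (13) and Step I, $\int_O(ae^{-\gamma x})^{1-\sigma}\pi\le(1+o(1))(p+1)M/\varepsilon$. Jensen's inequality then gives
$$\int ae^{-\gamma x}\pi\ge(1-o(1))\Big(\frac\varepsilon{(p+1)M}\Big)^{1/(p+1)}.$$
On the other hand, use $f\le e^x$, then (13) with the increasing function $\Psi=f^{1-\gamma}$, and then Jensen's inequality:
$$\int ae^{-\gamma x}\pi\le\int amf^{1-\gamma}\pi\le b\int f^{1-\gamma}\pi\le b\,(\bar a/\rho)^{1/(p+1)}.$$
Consequently
$$\liminf\frac{\bar a_I}\varepsilon\ge\frac{1-1/p}{p+1}\Big(\frac58\Big)^p.\tag{21}$$

*Step III: an upper bound for $\bar a_E$.* Now $a,y,\pi$ refer to the external economy. Define $x_0$ and $\Delta$ by
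$$\ell(-\infty)+\log2=-2x_0=\ell(x_0+\Delta).$$
For $x\le\Delta$, we have $(am)(x_0+x)\ge e^{-2x/\sigma}$. By (9), $\nu(y\pi)'\le P(0)\pi$. Put $N=p\sigma/2$. Then, for $x\le\Delta$,
$$y(x_0+x)\le pP(0)Y(x),\qquad Y(x)=\int_{-\infty}^x\exp\big(pb(x-s)-N(e^{-2s/\sigma}-e^{-2x/\sigma})\big)ds.$$
Uniformly for $b$ near $1$, $Y(x)=O(e^{2x/\sigma})$ at $-\infty$ and $Y(x)\sim\iota_be^{pbx}$ at $+\infty$. Here
$$\iota_b=\int_{\mathbb R}\exp\big(-pbs-Ne^{-2s/\sigma}\big)ds,\qquad\iota_1=\frac\sigma2\,\Gamma(N)N^{-N}\le\frac\sigma2e^{-N},$$
where the last inequality holds for large $p$ by Stirling's formula.

We have $\int_{-\infty}^\Delta y(x_0+x)dx=\log2$, while $P(0)\to0$. It follows that $\Delta\to\infty$ and $\log2\le(1+o(1))P(0)\iota_1e^{pb\Delta}$. Since $(b-1)\log\varepsilon\to0$, we obtain $e^{-p\Delta}\le\sigma M\varepsilon e^{-N}$ for small $\varepsilon$.

By (10), $e^{x_0+p\Delta/\sigma}=a(x_0+\Delta)\le a_\infty$. Therefore
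$$e^{x_0}\le\varepsilon(\sigma M)^{1/\sigma}e^{-p/2}\le2\varepsilon e^{-p/2}.$$

Since $b-a_\infty>\nu$, we may take $\Psi=e^x$ in (13). This gives $(\rho-a_\infty)\int e^x\pi\le\bar a$. Also $a^\sigma\le2e^{2x_0+px}$ everywhere. By Jensen's inequality,
$$\bar a^{\,\sigma}\le2e^{2x_0}\Big(\frac{\bar a}{\rho-a_\infty}\Big)^p.$$
Since $\sigma-p=2$ and $(1-1/p)^{-p}\le4$, we conclude that $\limsup\bar a_E/\varepsilon\le6e^{-p/2}$.

Because $8/5<e^{1/2}$, this bound is smaller than the one in (21) for large $p$. Hence $\bar a_E<\bar a_I$ for small $\varepsilon$, and (14) gives $g_E>g_I$. ∎

**Remark 6.3.** By Proposition 5.5, the tax $\tau$ is not monotone in this example. The example uses a very large $\sigma$, and its purpose is to show that Assumption 5.2 cannot be dropped. We do not claim that the assumption is sharp. In particular, the sign of the gap for $p\le1$ and $\beta_1^2>B+\rho$ is left open.

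## Appendix A: Proof of Lemma 2.3 and of Uniqueness in Theorem 4.4

*Proof of Lemma 2.3.* We prove the two bounds at $t=0$. By independence of increments, the same arguments apply conditionally on $\mathcal F_t$, with the same constants.

*Lower bound.* Fix $t_0>0$ such that, with positive probability, $K$ and $H$ stay in $[1/2,2]$ on $[0,t_0]$. On this event, (2) gives $\int_0^{t_0}c\le2k_0$ and $h_s\ge\frac14(h_0+\rho\int_0^sc)$. Hence
$$\int_0^{t_0}c_sh_s^{-\gamma}ds\le4\int_0^{2k_0}(h_0+\rho s)^{-\gamma}ds\le C\min\{k_0^{1-\gamma},\,k_0h_0^{-\gamma}\}.$$
Jensen's inequality for $s\mapsto s^{1-\sigma}$ proves the bound.

*Upper bound.* Let $c$ be an external equilibrium. Since $\int_0^\infty c_s/K_s\,ds\le k_0$,
$$h_s\le(h_0+\rho k_0)\,H_s\sup_{s'\le s}(K_{s'}/H_{s'}).$$
Split the supremum into unit intervals. By (3) and independence of increments,
$$\mathbb E\big[e^{-\theta s}K_s^{1-\sigma}h_s^p\big]\le C(h_0+\rho k_0)^p(1+s)\,e^{-s\min\{P(0),P(p)\}}.$$
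A household may switch to the plan $\delta k_0e^{-\delta s}K_s$ without affecting $h$. For small $\delta$, this plan costs at most $Ck_0^{1-\sigma}(h_0+\rho k_0)^p$, which proves the bound. At a later time $t$, the switch can be made on any event of $\mathcal F_t$.

*First-order condition.* Let $n$ be a bounded progressive process such that $\int_0^\infty|n_t|a_t\,dt$ is bounded. For small $|\varepsilon|$, the control
$$c_t(1+\varepsilon n_t)\exp\Big(-\varepsilon\int_0^tn_sa_s\,ds\Big)$$
is admissible. Differentiating its cost at $\varepsilon=0$, with $h$ fixed, gives $\mathbb E\int_0^\infty n_t(j_t-a_t\mathcal C_t)dt=0$. Take $n_t=\operatorname{sign}(j_t-a_t\mathcal C_t)\mathbf 1_{\{\int_0^ta\le N\}}$ and let $N\to\infty$. ∎

*Proof of uniqueness in Theorem 4.4.* We first show that $D=a_E(r+my_E)=P(y_E)-\nu y_E'$ is bounded away from zero. On right half-lines this follows from $D\ge ra_E$. Moreover, $e^xD$ is nondecreasing, so
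$$D(x)\ge e^{-1}\int_{x-1}^xD\longrightarrow P(0)/e\qquad\text{as }x\to-\infty.$$

Let $c$ be any external equilibrium, and put $Z=\mathcal C/\Lambda^\ell$ along it. By Lemma 2.3, $Z$ lies between two positive constants, and $a_t=a_E(X_t)Z_t^{-1/\sigma}$. The same lemma shows that $\mathcal C_t\exp(\int_0^ta_s\,ds)$ is a local martingale.

The volatility in (5) is bounded. Its stochastic exponential therefore defines an equivalent probability on each $\mathcal F_T$. Under this probability, (5) and (7) show that $Z$ has drift
$$D(X_t)\,Z_t\big(1-Z_t^{-1/\sigma}\big).$$
Hence $e^{-\delta t}(Z_t-1)^2$ is a bounded submartingale on $[0,T]$, for some $\delta>0$ independent of $T$. It follows that $(Z_t-1)^2\le Ce^{-\delta(T-t)}$ almost surely. Letting $T\to\infty$ gives $Z\equiv1$. Thus $a_t=a_E(X_t)$, and pathwise uniqueness for (4) yields $c=c^E$. ∎
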